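\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\myparagraph}[1]{\par\smallskip\par\noindent{\bf{}#1:~}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cM}{{\cal M}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Identical Machines Are the Worst Case for Restricted Assignment
with a Given Feasibility Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the restricted assignment problem with $n$ jobs and $m$ machines when
every job may run on at least $k=hm$ machines. Arad, Mordechai and Shachnai
\cite{AMS14} bounded the makespan of such instances by $p_{max}+L/h$, where
$p_{max}$ is the largest job length and $L$ is the mean machine load.

We determine exactly how far this bound can be lowered. For every list of job
lengths, the optimal makespan is largest when all jobs are confined to the same
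$k$ machines. More strongly, any schedule on $k$ identical machines can be
converted in polynomial time into a legal schedule whose load vector it
majorizes. Hence the same instance is the worst one for every symmetric convex
objective. In particular, items that fit into $k$ equal bins still fit when each
item has its own list of $k$ permitted bins of that size.

We then show that the makespan statement fails when jobs consume two resources.
For $D$ resources and $0<h<1$, the worst ratio between the optimal makespan and
the optimum on $k$ identical machines is
$\Theta\big(1+\sqrt{\log D/\log(2/(1-h))}\big)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the \emph{restricted assignment problem} consists of a set $\cJ$
of $n$ jobs and a set $\cM$ of $m$ machines. Job $j$ has a length $p_j>0$ and a
nonempty set $M_j\subseteq\cM$ of \emph{legal} machines. Each job must be placed
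on a legal machine, and the goal is to minimize the largest load, or makespan.
Arad, Mordechai and Shachnai \cite{AMS14} studied the problem through its
\emph{feasibility factor} $h=k/m$, where $k=\min_j|M_j|$. They showed how to find
a schedule of makespan at most
\begin{equation}
\label{eq:ams}
p_{max}+L/h, \qquad\mbox{where } p_{max}=\max_j p_j \mbox{ and }
L=\frac1m\sum_j p_j .
\end{equation}

How much can be guaranteed from the job lengths, $m$ and $h$ alone? One example
sets an evident limit. If all jobs have the same $k$ legal machines, then the best
makespan is $\OPT_k$, the optimum for these jobs on $k$ identical machines. No
bound that uses only the above data can be smaller. This leaves a gap of up to a
factor of $2$: for $k$ unit jobs, $\OPT_k=1$, while (\ref{eq:ams}) equals $2$.

One might expect worse examples to exist. An optimal schedule on $k$ identical
machines can depend on an exact fit among the jobs that share a machine. The legal
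sets can be chosen so that none of these groups has a common legal machine, and
then every group must be broken up. In graph coloring, the same effect makes the
list chromatic number of bipartite graphs unbounded.

We prove that there is no worse example, for any job lengths and any $k$. We also
construct instances showing that this is special to jobs that consume a single
resource.

\subsection{Prior Work}

Lenstra, Shmoys and Tardos \cite{LST90} gave a $2$-approximation for unrelated
machines, and showed that a ratio below $3/2$ is NP-hard already for restricted
assignment. Azar, Panigrahi and Vardi \cite{APV26} recently ruled out every
constant ratio below $2$ for unrelated machines, assuming the Almost-Exponential
Time Hypothesis. For restricted assignment, Svensson \cite{S12} bounded the
integrality gap of the configuration LP by $33/17$. Jansen and Rohwedder lowered
this to $11/6$ \cite{JR16}, and obtained the ratio $11/6+\epsilon$ in
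quasi-polynomial time \cite{JR17}.

The bound (\ref{eq:ams}) appears in \cite{AMS14} and in Mordechai's thesis
\cite{M15}. Since $L/h=\sum_jp_j/k$, it corresponds to Graham's bound
$\OPT_k\le \sum_j p_j/k+(1-1/k)p_{max}$ for greedy scheduling \cite{G69}. We know
of no earlier result that bounds the makespan by $\OPT_k$ itself.

The closest results come from list coloring. A graph or hypergraph is
\emph{chromatic-choosable} if its list chromatic number equals its chromatic
number. Erd\H{o}s, Rubin and Taylor \cite{ERT79} proved this property for complete
multipartite graphs with parts of size two. Noel, Reed and Wu \cite{NRW15} proved
it for all $k$-chromatic graphs on at most $2k+1$ vertices, and Wang and Qian
\cite{WQ18} for several families of uniform hypergraphs. Seymour \cite{S98} proved
the analogous statement for partitions of a matroid into independent sets. These
theorems do not cover jobs of arbitrary lengths. The sets that fit on a machine
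need not form a matroid, the minimal sets that do not fit vary in size, and $n$ is
not bounded in terms of $k$.

\subsection{Our Contribution}
\label{sec:results}

In Section~\ref{sec:main} we show that if every job is legal on at least $k$
machines, then the optimal makespan satisfies
\[
\OPT\le \OPT_k .
\]
For every list of job lengths, the example above attains equality. Equivalently,
for every $T\ge p_{max}$, the hypergraph whose edges are the job sets of total
length greater than $T$ is chromatic-choosable.

The result holds for the whole load vector. Given any schedule on $k$ identical
machines, we find in $O(kmn+n\log n)$ arithmetic operations a legal schedule with
the following property: for every $t$, its $t$ most loaded machines carry no more
than the $t$ most loaded machines of the given schedule
(Theorem~\ref{thm:main}). Thus the same example is the worst one for all
$\ell_q$ norms at once. We also obtain makespan $(1+\epsilon)\OPT_k$ in
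polynomial time for any fixed $\epsilon>0$, and a tight closed form that replaces
(\ref{eq:ams}). Like (\ref{eq:ams}), these are absolute bounds on the makespan.
They do not give a new approximation ratio for arbitrary instances.

In Section~\ref{sec:vector} we let each job consume $D$ resources. Six jobs and
two resources suffice to force $\OPT\ge\frac54\OPT_k$. For general $D$ and
$0<h<1$, we construct instances with feasibility factor at least $h$ on which
$\OPT/\OPT_k$ has order $1+\sqrt{\log D/\log(2/(1-h))}$. We prove that this is
the worst possible, up to an absolute constant factor (Theorem~\ref{thm:vector}).

\myparagraph{Techniques} Call the job sets of the given schedule \emph{bundles}.
As in \cite{ERT79,WQ18}, a bundle with a common legal machine is removed by
induction, and a bundle without one has many legal machines in total. Those
proofs finish with Hall's theorem, which does not handle jobs of different
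lengths. We instead schedule everything except a shortest job $z$. If $z$ does not
fit, then its $k$ machines are so full that few jobs lie elsewhere. For the
makespan, this means that some bundle lies entirely on these $k$ machines, and one
of its jobs can leave and give its place to $z$. To control the whole load vector,
we precede this exchange with fewer than $k$ balancing moves.

The lower bound for several resources combines lists of the kind used in
\cite{ERT79} with the idea, due to Chekuri and Khanna \cite{CK04}, of encoding
conflicts as resources. The matching upper bound reserves machines for bundles at
random, as is done with colors in \cite{A92}. It then uses random assignment with
a greedy overflow phase, as in Im et al.\ \cite{IKKP14}, and the symmetric
polynomial tail bound of Schmidt, Siegel and Srinivasan \cite{SSS95}.

\section{Preliminaries}
\label{sec:prel}

An \emph{assignment} $\alpha$ of a set of jobs maps each job $j$ of the set to a
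machine $\alpha(j)\in M_j$. For $B\subseteq\cJ$ let $p(B)=\sum_{j\in B}p_j$. The
\emph{load} of machine $i$ is $\delta_i(\alpha)=p(\alpha^{-1}(i))$, and
$\delta(\alpha)$ is the vector of loads. A schedule on $k$ identical machines is a
partition of $\cJ$ into bundles $B_1,\dots,B_k$, some of which may be empty. Its
load vector is $\lambda=(p(B_1),\dots,p(B_k))$. A machine is \emph{common} to a
bundle if it is legal for all of its jobs.

For a nonnegative vector $y$, let $S_t(y)$ be the sum of its $t$ largest entries,
where we pad with zeros if needed and set $S_0(y)=0$. We write $y\preceq y'$ if
$S_t(y)\le S_t(y')$ for all $t$. If the two vectors also have the same sum, then
$y'$ \emph{majorizes} $y$. The relation $\preceq$ is transitive, and it is implied
by entrywise inequality. We use three further facts.
\begin{enumerate}
\item[(F1)] Appending the same entry $u\ge0$ to both vectors preserves $\preceq$.
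Indeed, for $t\ge1$ it replaces $S_t(y)$ by $\max\{S_t(y),S_{t-1}(y)+u\}$.

\item[(F2)] Suppose job $j$ moves from machine $w$ to machine $v$, where
$\delta_v+p_j\le\delta_w$. Then the new load vector $\delta'$ satisfies
$\delta'\preceq\delta$. Indeed, a set $A$ of machines gains load only if it
contains $v$ and not $w$. Its new load is then at most the old load of
$(A\setminus\{v\})\cup\{w\}$.

\item[(F3)] If $y,y'\in\mathbb{R}^m_{\ge0}$ and $y'$ majorizes $y$, then $y$ is a
convex combination of permutations of $y'$ (see \cite{MOA11}). Hence
$f(y)\le f(y')$ for every symmetric convex function $f$ on $\mathbb{R}^m_{\ge0}$.
\end{enumerate}

\section{The Worst Instance for a Given Feasibility Factor}
\label{sec:main}

We first recall the list coloring argument that serves as our starting point.

\subsection{Overview of the Argument of Erd\H{o}s, Rubin and Taylor}

Consider a complete $k$-partite graph with parts of size two, and give each vertex
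a list of $k$ colors. If the two vertices of a part share a color, the proof of
\cite{ERT79} uses it on both, deletes the part and the color, and applies
induction. Otherwise every part sees $2k$ colors, and Hall's theorem gives all
vertices distinct colors. For larger parts the count takes the following form,
which is used in \cite{WQ18}.

\begin{lemma}
\label{lem:union}
Let $B$ be a set of $d\ge1$ jobs, each legal on at least $k\ge1$ machines. If $B$
has no common machine, then $d\ge2$ and
$\big|\bigcup_{j\in B}M_j\big|\ge k+\frac{k}{d-1}$.
\end{lemma}

\begin{proof}
Each machine is legal for at most $d-1$ jobs of $B$. Therefore
$dk\le\sum_{j\in B}|M_j|\le(d-1)\big|\bigcup_{j\in B}M_j\big|$. \qed
\end{proof}

\subsection{Conversion Algorithm}

\begin{theorem}
\label{thm:main}
Consider a restricted assignment instance in which every job is legal on at least
$k$ machines. Let $B_1,\dots,B_k$ be any partition of $\cJ$, with load vector
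$\lambda$. Then there is an assignment $\beta$ of $\cJ$ with
$\delta(\beta)\preceq\lambda$. Given the partition, $\beta$ can be found in
$O(kmn+n\log n)$ arithmetic operations.
\end{theorem}

The proof is by induction on the number of jobs, and its main step is the
insertion of a shortest job. Through Lemma~\ref{lem:insert}, we assume that all
$k$ bundles are nonempty and that \emph{no bundle has a common machine}. Number
the bundles so that $\lambda_1\ge\dots\ge\lambda_k$. Let $z$ be a shortest job,
put $p=p_z$, and fix a set $K\subseteq M_z$ of exactly $k$ machines.

Call an assignment $\alpha$ of $\cJ\setminus\{z\}$ \emph{valid} if
$\delta(\alpha)\preceq\lambda$. Given a valid $\alpha$, we write $\delta$ for
$\delta(\alpha)$ and $n_i$ for the number of jobs on machine $i$, and we define
\[
x=\min_{i\in K}\delta_i,\qquad
\theta=\min_{1\le t\le k}\big(S_t(\lambda)-S_{t-1}(\delta)\big).
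\]
Let $s$ be an index $t$ that attains $\theta$, and let $Z$ be a set of $s-1$ most
loaded machines. The next lemma shows that any one machine can safely be filled up
to level $\theta$.

\begin{lemma}
\label{lem:safe}
Let $\alpha$ be valid and let $\beta$ be an assignment of $\cJ$. Suppose that some
machine $v$ has $\delta_v(\beta)\le\theta$, and that $\delta_i(\beta)\le\delta_i$
for all $i\ne v$. Then $\delta(\beta)\preceq\lambda$.
\end{lemma}

\begin{proof}
Let $A$ be a set of $t\le k$ machines. If $v\notin A$, the load of $A$ under
$\beta$ is at most $S_t(\delta)\le S_t(\lambda)$. If $v\in A$, it is at most
$S_{t-1}(\delta)+\theta\le S_t(\lambda)$. For $t>k$ we have
$S_t(\delta(\beta))\le p(\cJ)=S_t(\lambda)$. \qed
\end{proof}

Thus, if $x+p\le\theta$, we can put $z$ on a least loaded machine of $K$. We show
that otherwise little load lies outside $K\cup Z$. Give each machine $i\notin K$
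the \emph{weight}
\[
\omega_i=\begin{cases} x & \mbox{if } i\in Z,\\
\delta_i & \mbox{if } i\notin Z.\end{cases}
\]

\begin{lemma}
\label{lem:weight}
Let $\alpha$ be valid, with $\theta<x+p$. Then
\begin{enumerate}
\item $\lambda_s\le\theta$, and $\lambda_s\le\delta_i$ for every $i\in Z$.
\item $\sum_{i\notin K}\omega_i<(k-s)p$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By validity,
$\theta=S_s(\lambda)-S_{s-1}(\delta)\ge S_s(\lambda)-S_{s-1}(\lambda)=\lambda_s$.
If $Z\neq\emptyset$ then $s\ge2$, and the choice of $s$ gives
$S_s(\lambda)-S_{s-1}(\delta)\le S_{s-1}(\lambda)-S_{s-2}(\delta)$. Hence
\[
\lambda_s\le S_{s-1}(\delta)-S_{s-2}(\delta)=\min_{i\in Z}\delta_i .
\]

2. The total load of $\alpha$ is $S_k(\lambda)-p$, and the load on $Z$ is
$S_{s-1}(\delta)=S_s(\lambda)-\theta$. Since $\lambda_a\le\theta<x+p$ for
$a\ge s$, we get
\[
\sum_{i\notin Z}\delta_i=\theta-p+\sum_{a>s}\lambda_a
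\le(k-s+1)\theta-p<(k-s+1)x+(k-s)p .
\]
On the other hand, $|K\setminus Z|=k-s+1+|Z\setminus K|$, and every machine of $K$
has load at least $x$. Therefore
\[
\sum_{i\notin Z}\delta_i\ge(k-s+1)x+|Z\setminus K|\,x+\sum_{i\notin K\cup Z}\delta_i
=(k-s+1)x+\sum_{i\notin K}\omega_i .
\]
The claim follows by comparing the two bounds. \qed
\end{proof}

Let $c=\lfloor x/p\rfloor$. We call machine $i$ a \emph{source} if $i\in K$, or if
$i\in Z$ and $n_i>c$.

\begin{lemma}
\label{lem:move}
Let $\alpha$ be valid, with $\theta<x+p$. Then there are a job $j\ne z$ assigned
to a source, and a machine $v\in M_j\setminus(K\cup Z)$, such that
$\delta_v+p_j<\lambda_s$ and $n_v<c$.
\end{lemma}

\begin{proof}
A machine $i$ that is not a source lies outside $K$ and satisfies
$n_ip\le\omega_i$. For $i\in Z$ this holds because $n_i\le c$, and for $i\notin Z$
because every job has length at least $p$. By Lemma~\ref{lem:weight}, fewer than
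$k-s$ jobs are assigned to such machines. Together with $z$, these jobs meet at
most $k-s$ of the $k-s+1$ bundles $B_s,\dots,B_k$. So one of these bundles, say
$B$, does not contain $z$ and has all of its jobs on sources.

Let $d=|B|$. We have $dp\le p(B)\le\lambda_s\le\theta<x+p$, and thus
\begin{equation}
\label{eq:d}
(d-1)p<x \qquad\mbox{and}\qquad d-1\le c .
\end{equation}
By Lemma~\ref{lem:union}, $d\geq 2$, and at least $k/(d-1)$ machines outside $K$
are legal for some job of $B$. By Lemma~\ref{lem:weight}, their total weight is
less than $kp$. Hence one of them, $v$, has $\omega_v<(d-1)p$. By (\ref{eq:d}),
$\omega_v<x$, so $v\notin Z$. It follows that $\delta_v=\omega_v<(d-1)p$, and
$n_v<d-1\le c$.

Let $j\in B$ be a job for which $v$ is legal. The other $d-1$ jobs of $B$ have
length at least $p$ each, so
\[
\delta_v+p_j<(d-1)p+p_j\le p(B)\le\lambda_s ,
\]
as required. \qed
\end{proof}

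These lemmas lead to the following procedure.

\begin{algorithm}[H]
\caption{$\mathit{Insert}(\alpha,z,K)$}
\begin{enumerate}
\item Compute $x$, $\theta$, $s$ and $Z$ for the current assignment $\alpha$. If
$x+p\le\theta$, put $z$ on a least loaded machine of $K$ and return the result.
\label{step:test}
\item Find $j$ and $v$ as in Lemma~\ref{lem:move}, and let $w=\alpha(j)$. Move $j$
from $w$ to $v$. \label{step:move}
\item If $w\in K$, put $z$ on $w$ and return the result. Otherwise, go to
Step~\ref{step:test}. \label{step:swap}
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:insert}
Started from a valid assignment, $\mathit{Insert}$ executes Step~\ref{step:move}
at most $k-1$ times, and returns an assignment $\beta$ of $\cJ$ with
$\delta(\beta)\preceq\lambda$.
\end{lemma}

\begin{proof}
Consider an iteration that starts with a valid assignment $\alpha$. If it returns
in Step~\ref{step:test}, then Lemma~\ref{lem:safe} applies. Suppose it returns in
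Step~\ref{step:swap}. The load of $w$ has not increased, because $p\le p_j$. The
load of $v$ is less than $\lambda_s\le\theta$, and no other load has changed. So
Lemma~\ref{lem:safe} applies again.

In the remaining case $w$ is a source outside $K$, so $w\in Z$ and $n_w>c$. By
Lemmas~\ref{lem:move} and~\ref{lem:weight},
$\delta_v+p_j<\lambda_s\le\delta_w$. By (F2), the next iteration starts with a
valid assignment. Neither $v$ nor $w$ lies in $K$, so $x$ and $c$ do not change.
Since $n_v<c<n_w$, the move increases the potential
\[
\Phi=\sum_{i\notin K}\min\{n_i,c\}
\]
by exactly one.

Every $i\notin K$ satisfies
$p\cdot\min\{n_i,c\}\le\min\{\delta_i,x\}\le\omega_i$. By Lemma~\ref{lem:weight},
whenever Step~\ref{step:move} begins we have $0\le\Phi<k-s\le k-1$. Hence this
step is executed at most $k-1$ times. \qed
\end{proof}

\noindent
{\bf Proof of Theorem~\ref{thm:main}.}
We use induction on $n$, the case $n=0$ being trivial. Discard the empty bundles
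and decrease $k$ accordingly. This preserves the hypothesis.

Suppose that some bundle $B$ has a common machine $i$. Delete $B$ and $i$. There
remain $k-1$ bundles, and each remaining job has at least $k-1$ legal machines.
Take the assignment given by induction and place $B$ on $i$. This appends $p(B)$
to both load vectors, so the claim follows from (F1).

Otherwise, delete a shortest job $z$ from its bundle, and let $\lambda'$ be the
resulting vector of bundle loads. Induction gives an assignment $\alpha$ of
$\cJ\setminus\{z\}$ with $\delta(\alpha)\preceq\lambda'\preceq\lambda$. Thus
$\alpha$ is valid, and Lemma~\ref{lem:insert} yields $\beta$.

For the running time, sort the jobs once. For each bundle and machine, keep a
stack of the current jobs of the bundle that are legal on the machine, with the
shortest on top. Building the stacks takes $O(nm+km)$ operations, and deleting or
restoring $z$ takes $O(m)$. A common machine is found in $O(km)$ operations by
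comparing stack sizes with bundle sizes. We also keep the bundles and the machines
sorted by load, at a cost of $O(m)$ for each load that changes.

An iteration of $\mathit{Insert}$ then takes $O(m)$ operations. It computes
$\theta$ from prefix sums, finds $B$ by listing the fewer than $k$ jobs that are
not on sources, and finds $v$ and $j$ from the $m$ stacks of $B$. So each of the
at most $n$ levels of the recursion costs $O(km)$. \hfill $\qed$

\subsection{Tight Bounds on the Makespan}

We can now answer the question posed in the introduction.

\begin{corollary}
\label{cor:worst}
Fix job lengths $p_1,\dots,p_n$, integers $1\le k\le m$, and a symmetric convex
function $f$ of the load vector. Among all restricted assignment instances with
these lengths, $m$ machines and feasibility factor at least $k/m$, the value
$\min_\alpha f(\delta(\alpha))$ is largest when $M_j=\{1,\dots,k\}$ for all $j$.
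In particular, the largest optimal makespan is exactly $\OPT_k$.
\end{corollary}

\begin{proof}
Take a partition that is optimal for the instance with $M_j=\{1,\dots,k\}$. For
any other instance, apply Theorem~\ref{thm:main} to this partition and use (F3).
\qed
\end{proof}

For every fixed $\epsilon>0$, Hochbaum and Shmoys \cite{HS87} find in polynomial
time a schedule on $k$ identical machines with makespan at most
$(1+\epsilon)\OPT_k$. Theorem~\ref{thm:main} turns it into a legal schedule with
the same bound. One cannot take $\epsilon=0$ unless $P=NP$, since this would solve
makespan minimization on identical machines.

If we keep only the parameters that appear in (\ref{eq:ams}), the worst case has a
closed form. It comes from the usual analysis of the longest-job-first rule
\cite{G69}.

\begin{corollary}
\label{cor:closed}
Let $1\le k\le m$ and $0<P\le W$. Among all restricted assignment instances with
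$m$ machines, feasibility factor at least $k/m$, lengths at most $P$ and total
length at most $W$, the largest optimal makespan is
\[
\max_{t=0,1,2,\dots}\ (t+1)\min\Big\{P,\ \frac{W}{tk+1}\Big\}.
\]
For $W\le kP$ this equals $\max\{P,\,2W/(k+1)\}$.
\end{corollary}

\begin{proof}
For the lower bound, confine $tk+1$ jobs of length $\min\{P,W/(tk+1)\}$ to the
same $k$ machines. Some machine receives at least $t+1$ of them.

For the upper bound it suffices to bound $\OPT_k$. Place the jobs in nonincreasing
order of length, each on a least loaded one of $k$ machines. Let $C$ be the
makespan. On a machine of load $C$, let the last job have length $q$ and follow
$t$ other jobs. Then $(t+1)q\le C\le(t+1)P$. Just before this job was placed,
every machine had load at least $C-q$. Hence
\[
W\ge k(C-q)+q\ge kC-\frac{(k-1)C}{t+1}=\frac{tk+1}{t+1}\,C .
\]
The last assertion holds because $(t+1)/(tk+1)$ is nonincreasing in $t$. \qed
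\end{proof}

The approximation ratio of \cite{AMS14} concerns the range $L/h<p_{max}$. There,
Corollary~\ref{cor:closed} lowers $p_{max}+L/h$ to
$\max\{p_{max},\frac{2k}{k+1}\cdot\frac Lh\}$.

\section{A Tight Lower Bound for Several Resources}
\label{sec:vector}

Now let each job have a nonzero demand vector $p_j\in\mathbb{R}_{\ge0}^D$. The
makespan is the largest total demand for one resource on one machine. As before,
$k=\min_j|M_j|$, and $\OPT_k$ is the optimal makespan of the same jobs on $k$
identical machines. Let $\rho(D,h)$ be the supremum of $\OPT/\OPT_k$ over all
instances with at most $D$ resources and feasibility factor at least $h$.
Corollary~\ref{cor:worst} says that $\rho(1,h)=1$.

\begin{theorem}
\label{thm:vector}
We have $\rho(2,\frac12)\ge\frac54$. Moreover, for all $D\ge1$ and $0<h<1$, with
$\gamma=\ln\frac{2}{1-h}$,
\[
\max\Big\{1,\ \frac14\sqrt{\frac{\ln D}{\gamma}}\Big\}\ \le\ \rho(D,h)\ \le\
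5+5\sqrt{\frac{\ln D}{\gamma}} .
\]
\end{theorem}

We fix $h$ and $\gamma$ as in the theorem and prove the two bounds separately.

\subsection{The Construction}

\begin{lemma}
\label{lem:lower}
For every integer $\ell\ge1$ there is an instance with at most
$e^{16\gamma\ell^2}$ resources and feasibility factor at least $h$, in which
$\OPT_k=1$ and $\OPT\ge\ell+1$.
\end{lemma}

\begin{proof}
Let $b=\lceil 1/(1-h)\rceil$, so that $2\le b\le e^\gamma$. Take $m=2b\ell$
machines and put $k=m-2\ell$. Then $k/m=1-1/b\ge\max\{h,\frac12\}$ and
$k\ge\ell+1$.

There are $k$ bundles. For every set $F$ of $2\ell$ machines, each bundle contains
one job whose legal set is $\cM\setminus F$. For every set $R$ of $\ell+1$ jobs
from distinct bundles there is a resource. The jobs of $R$ need one unit of it,
and all other jobs need none. A bundle needs at most one unit of each resource, so
$\OPT_k=1$.

In any assignment, each bundle uses more than $2\ell$ machines. Otherwise some set
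$F$ would contain all the machines it uses, and its job with legal set
$\cM\setminus F$ would be placed illegally. So there are more than
$2\ell k\ge\ell m$ pairs of a bundle and a machine that it uses. Some machine
therefore holds jobs from $\ell+1$ distinct bundles, and the corresponding
resource has load $\ell+1$ there.

Finally, since $b\ge2$, we have $k\le 2b\ell\le b^{2\ell}$ and
$\binom{m}{2\ell}\le(eb)^{2\ell}\le b^{6\ell}$. Hence $n\le b^{8\ell}$, and the
number of resources is at most
$n^{\ell+1}\le b^{16\ell^2}\le e^{16\gamma\ell^2}$. \qed
\end{proof}

\subsection{A Matching Upper Bound}

Fix an instance with $D\ge2$ resources and feasibility factor at least $h$. Scale
it so that $\OPT_k=1$, and let $B_1,\dots,B_k$ be an optimal partition. A
\emph{labeling} gives each machine at most one label from $\{1,\dots,k\}$. It
\emph{serves} job $j\in B_a$ if some machine of $M_j$ has label $a$.

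\begin{lemma}
\label{lem:label}
There is a random labeling such that, for every set $R$ of jobs from distinct
bundles, the probability that no job of $R$ is served is at most
$e^{-\gamma|R|/3}$.
\end{lemma}

\begin{proof}
Let $t=|R|\ge1$. If $\gamma\le3$, label the machines independently and uniformly.
Let $a_i$ be the number of jobs of $R$ that are legal on machine $i$. These jobs
lie in distinct bundles, so machine $i$ serves one of them with probability
$a_i/k$. Since $\sum_ia_i\ge tk$, the probability in question is
\[
\prod_{i\in\cM}\Big(1-\frac{a_i}{k}\Big)\le e^{-t}\le e^{-\gamma t/3}.
\]

If $\gamma>3$, place the $k$ labels on the machines by a uniformly random
injection. Each job has at most $(1-h)m$ illegal machines. The geometric mean of
$m,m-1,\dots,m-t+1$ is at least $(m!)^{1/m}\ge m/e$. So the probability is at most
\[
\frac{((1-h)m)^t}{m(m-1)\cdots(m-t+1)}\le\big(e(1-h)\big)^t
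=e^{(1+\ln2-\gamma)t}\le e^{-\gamma t/3},
\]
where the last step uses $1+\ln 2<2<2\gamma/3$. \qed
\end{proof}

\begin{lemma}
\label{lem:upper}
Let $\ell=\big\lceil\sqrt{6\ln D/\gamma}\,\big\rceil$. Then $\OPT\le2\ell+3$.
\end{lemma}

\begin{proof}
We assign the jobs in three phases, and bound the load that each phase adds to any
resource of any machine.

\smallskip\noindent\emph{Phase 1.}
Draw $\ell$ independent labelings as in Lemma~\ref{lem:label}. If one of them
serves job $j\in B_a$, put $j$ on a legal machine that received label $a$. Each
machine gets jobs from at most $\ell$ bundles, so this phase adds at most $\ell$.
Call the other jobs \emph{left over}. Any $\ell$ jobs from distinct bundles are
all left over with probability at most $e^{-\gamma\ell^2/3}\le D^{-2}$.

\smallskip\noindent\emph{Phase 2.}
Every job $j$ draws a machine $\xi_j\in M_j$ uniformly, independently of all other
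random choices. Let $Y_{a,i,r}\in[0,1]$ be the total demand for resource $r$ of
the left-over jobs $j\in B_a$ with $\xi_j=i$. We claim that, for each machine $i$
and resource $r$,
\begin{equation}
\label{eq:tail}
\Pr\Big[\sum_{a=1}^kY_{a,i,r}\ge\ell\Big]\le D^{-2}.
\end{equation}
Let $\sigma_t=\sum_{|A|=t}\prod_{a\in A}Y_{a,i,r}$, where $A$ ranges over the
subsets of $\{1,\dots,k\}$. If the sum in (\ref{eq:tail}) is at least $\ell$, then
for $0\le t<\ell$,
\[
(t+1)\sigma_{t+1}=\sum_{|A|=t}\Big(\prod_{a\in A}Y_{a,i,r}\Big)
\sum_{a\notin A}Y_{a,i,r}\ge(\ell-t)\sigma_t .
\]
Since $\sigma_0=1$, this gives $\sigma_\ell\ge1$. On the other hand, $\ell$ given
jobs from distinct bundles are all left over and all draw machine $i$ with
probability at most $D^{-2}k^{-\ell}$. Each bundle has total demand at most $1$
for resource $r$. Expanding the products therefore gives
$\mathbb{E}[\sigma_\ell]\le\binom{k}{\ell}k^{-\ell}D^{-2}\le D^{-2}$, and
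(\ref{eq:tail}) follows from Markov's inequality.

Call job $j\in B_a$ \emph{blocked} if $\sum_{a'\ne a}Y_{a',\xi_j,r}\ge\ell$ for
some resource $r$. The machine $\xi_j$ is independent of the family of variables
$Y_{a',i,r}$ with $a'\ne a$. By (\ref{eq:tail}) and a union bound over the
resources, $j$ is blocked with probability at most $1/D$.

Put each left-over job $j$ that is not blocked on $\xi_j$. If a machine receives
such a job from $B_a$, then in every resource the other bundles add less than
$\ell$ to it, and $B_a$ adds at most $1$. So this phase adds at most $\ell+1$.

\smallskip\noindent\emph{Phase 3.}
Let $q_j=\|p_j\|_\infty\le1$. Each resource has total demand at most $k$, so
$\sum_jq_j\le kD$. The expected sum of $q_j$ over the blocked jobs is thus at most
$k$. Fix an outcome of the random choices in which this sum is at most $k$.

All jobs that are still unassigned are blocked. Treat them as jobs of length
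$q_j$, and put each in turn on a least loaded legal machine, counting only the
load of this phase. There are at least $k$ legal machines, so the chosen one has
load at most $1$ before the job is added. Hence this phase adds at most $2$. \qed
\end{proof}

\noindent
{\bf Proof of Theorem~\ref{thm:vector}.}
For the first claim we use the classical lists showing that $K_{2,4}$ is not
$2$-choosable (see \cite{ERT79}). There are four machines. One job has demand
$(4,0)$ and legal set $\{1,2\}$, and another has demand $(0,4)$ and legal set
$\{3,4\}$. Four small jobs have demand $(1,1)$ and legal sets $\{1,3\}$,
$\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. Separating the two large jobs from the four
small ones shows that $\OPT_2=4$. In any assignment, the two machines that hold
the large jobs form the legal set of a small job. Hence $\OPT\ge5$.

For the lower bound, let $\ell=\lfloor\frac14\sqrt{\ln D/\gamma}\rfloor$. Then
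$\rho(D,h)\ge\ell+1$. This is trivial for $\ell=0$, and it follows from
Lemma~\ref{lem:lower} for $\ell\ge1$. The upper bound holds for $D=1$ by
Corollary~\ref{cor:worst}. For $D\ge2$, pad the instance with unused resources so
that it has exactly $D$. Lemma~\ref{lem:upper} then gives
$\rho(D,h)\le5+2\sqrt{6\ln D/\gamma}\le5+5\sqrt{\ln D/\gamma}$. \hfill $\qed$

\end{document}
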